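\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,parskip}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ib}[1]{\llbracket #1\rrbracket}
\newcommand{\Methods}{\hyperref[meth]{Methods}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Matching Lower and Upper Bounds for the Number of Dual Martingales of Multiple Exercise American Options with Global Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\noindent\hrulefill

\begin{abstract}
This article determines, up to a constant factor, how many martingales are needed to price a constrained multiple exercise American option exactly by duality. The options considered have $T$ exercise dates, all-or-nothing rights with additive payoffs, and linear limits on the total numbers of exercises, given by a fixed integer matrix. The martingales may carry arbitrary bounded adapted weights, and the count is the worst case over limits and markets. For a connected matrix of rank $r$ there are three regimes, which can be read from the matrix:
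1) a bounded number of martingales suffices;
2) the number needed is of order $T$;
3) the number needed is of order $T^r$, which is the order of the number of constraint states.
The lower bounds persist at accuracy $T^{-c}$, for some constant $c$ and payoffs in $[-1,1]$. The third regime comes from a universality theorem: at a date proportional to $T$, every function of the constraint state is, up to an affine term, the continuation value of the option in some finite market. This regime occurs whenever one constraint involves three rights whose columns are distinct up to sign, and also for some options with two rights.
\end{abstract}

\noindent\hrulefill

The dual approach to option pricing (Rogers 2002, Haugh and Kogan 2004) lets the holder see the future and charges a martingale penalty in return. One martingale gives the exact price of a single exercise option. With multiple exercises, the standard formulas grow with the contract. Meinshausen and Hambly (2004) treat one exercise at a time. Schoenmakers (2012) uses one martingale for each exercise, and Bender, Schoenmakers and Zhang (2015) extend this formula to local volume limits and refraction periods. The exact penalty for general control problems (Rogers 2007, Brown, Smith and Sun 2010) uses one martingale for each state, as does the dual for optimal switching of Ye and Wong (2026). With $r$ independent limits and $T$ dates, the number of constraint states is of order $T^r$. Bender, Schoenmakers and Zhang stress the need to identify the contracts for which a much smaller family is enough. When volumes are divisible, the problem is convex and penalties linear in the decisions suffice (Rockafellar and Wets 1976, Brown and Smith 2014). For one global limit on a divisible volume, Bender and Dokuchaev (2017) need a single martingale. Essis-Breton and Gaillardetz (2020) go furthest. They seek a pricing method that never enumerates the constraint states, and they base it on the assertion that one martingale, weighted by the exercise decisions, is exact under arbitrary constraints.

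We show that this assertion fails, and we determine what replaces it for every integer matrix of global constraints. Theorem~\ref{main} gives the order of the smallest exact family of martingales. Its two nontrivial upper bounds are explicit: one uses only the states near the optimal trajectory, and the other uses one family for each type of right. Its lower bounds apply to every choice of weights, including weights adapted to the market. They rest on Theorem~\ref{universal}, which says that outside two special classes of matrices the continuation value can have any shape. For example, a swing option on $m$ products, with one limit for each product and one common limit, needs at most 9 martingales when $m=2$, and order $T^m$ martingales when $m\ge3$. We know of no earlier lower bound on the size of a dual family of martingales.

In the literature on integer dynamic programs, shape properties of the value function are known for swing options with one global volume constraint (Bardou, Bouthemy and Pag\`es 2010) and for revenue management with two resources (Morton 2006). Recently, Ligthart (2026) and Kouteck\'y, Lassota and Ligthart (2026) established the convexity of value functions on the cosets of a lattice. For multistage programs their lattice depends on the number of stages. Qu, Yan and Kuo (2026) build cutting planes on such cosets. Theorem~\ref{universal} shows that, in the third regime, no lattice of finite index works for all horizons. Our upper bounds adapt classical tools: sign-compatible decompositions (Graver 1975) in the layered form used in discrete convex analysis (Murota 2003, Tamura and Tsurumi 2021), the lattice structure of monotone inequalities in two variables (Hochbaum and Naor 1994), preservation of supermodularity (Topkis 1978), and the greedy construction of Edmonds (1970). The idea of closing a family of functions under sums and partial optimization comes from valued constraint satisfaction (Cohen, Cooper, Jeavons and Krokhin 2006). Here no auxiliary variable is available, and each optimization step consumes an exercise date.

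\section{Constrained Multiple Exercise American Options}

An option has $m$ rights, each of which can be exercised at most once on each of the dates $1,\dots,T$. A \emph{schedule} is a sequence $x=(x_1,\dots,x_T)$ in $\{0,1\}^m$. It is \emph{feasible} if
\[
A\sum_{t=1}^T x_t\le Q,
\]
where $A$ is an integer matrix and $Q$ is a vector of limits. We always assume that a feasible schedule exists. After dividing rows by common factors and removing redundant copies, we may assume that the rows of $A$ are nonzero and distinct, and that the entries of each row have greatest common divisor one.

A \emph{market} is a probability space with a filtration $(F_t)_{t=0}^T$, where $F_0$ is trivial, and an adapted integrable process $Z_t\in\R^m$ of discounted payoffs. It is \emph{finite} if the probability space is finite. The option price is
\begin{equation}
V=\max_X E\bigg[\sum_{t=1}^T Z_t\cdot X_t\bigg],
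\end{equation}
where $X$ runs over the adapted feasible schedules.

A \emph{penalty with $d$ martingales} has the form
\begin{equation}\label{penalty}
\Pi(x)=\sum_{t=0}^{T-1}\sum_{j=1}^d w^j_t(x_1,\dots,x_t)\,(M^j_{t+1}-M^j_t),
\end{equation}
where the $M^j$ are real martingales and each weight $w^j_t(x_1,\dots,x_t)$ is bounded and $F_t$-measurable. The penalty of an adapted schedule has mean zero, so
\begin{equation}
V\le \bar V(\Pi):=E\bigg[\max_{x\text{ feasible}}\Big(\sum_{t=1}^T Z_t\cdot x_t-\Pi(x)\Big)\bigg].
\end{equation}
The penalty is \emph{exact} if equality holds.

In Schoenmakers (2012), the weights are the indicators of the number of past exercises. Essis-Breton and Gaillardetz (2020) subtract $\sum_tM_t\epsilon_t$, where $\epsilon_t$ indicates an exercise at date $t$. As written, this need not give an upper bound: with one date, no constraint, and $Z_1=M_1=\pm1$ with equal probabilities, it gives $0$ while the price is $1/2$. The centered version $\sum_t(M_t-M_T)\epsilon_t$ is of the form \eqref{penalty} with $d=1$.

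To classify the matrices, ignore the zero columns, and say that two rights have the same \emph{type} if their columns are equal or opposite. Keep one column $a_i$ for each type $i$. The \emph{support} of a row is the set of types at which it is nonzero. Joining two types when they lie in the support of a common row splits the types and the rows into connected \emph{components}. The rank of a component is the rank of its rows.

A component is \emph{narrow} if the support of each of its rows has at most two types. In a narrow component, a row with nonzero entries $p$ at type $i$ and $q$ at type $j$ is an edge. Its \emph{gain} is $-p/q$ from $i$ to $j$, and $-q/p$ from $j$ to $i$. The gain of a walk is the product of the gains of its edges. For a closed walk, this does not depend on which columns were kept. We distinguish three kinds of components.
\begin{itemize}
\item A \emph{local} component is narrow, and all its closed walks have gain $\pm1$. Its exponent is $0$.
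\item A \emph{monotone} component is narrow and not local, and all its closed walks have positive gain. Its exponent is $1$.
\item Every other component is \emph{universal}. Its exponent is its rank.
\end{itemize}

The lower bounds need limits that matter. Call a real vector $\beta$ \emph{binding} if, for each inequality of the system $Ay\le\beta$, there is $y\in(0,1)^m$ at which that inequality is tight and all others are strict. Binding vectors always exist. For instance, take the half-spaces that contain and are tangent to the Euclidean ball of radius $1/4$ at the center of the cube.

\begin{theorem}\label{main}
Fix an integer matrix $A$, normalized as above, and let $\gamma$ be the largest exponent of its components.

\textup{(a)} For every $T$, every $Q$ with a feasible schedule, and every market, there is an exact penalty with $O(T^\gamma)$ martingales. The constant depends only on $A$.

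\textup{(b)} Suppose that $\gamma\ge1$, and let $\beta$ be binding. There are $c_1,c_2>0$ with the following property. For all large $T$ and $Q=\lfloor T\beta\rfloor$, there is a finite market with payoffs in $[-1,1]$ in which every penalty with at most $c_1T^\gamma$ martingales satisfies
\begin{equation}\label{gap}
\bar V(\Pi)\ge V+T^{-c_2}.
\end{equation}
If the entries of $A$ are nonnegative, the payoffs can be taken in $[0,1]$.
\end{theorem}

Section~\ref{upper} presents the penalties for (a), and Section~\ref{lower} presents the markets for (b). The proofs are in \Methods.

\section{Small Martingale Families}\label{upper}

\subsection{Doob Martingales}

The option splits into one option for each component, and exact penalties add. The rights with a zero column need one more martingale, the conditional expectation of their total positive payoff. We therefore consider a single component.

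Let $y^i_t$ be the number of exercises up to date $t$ of rights with column $a_i$, minus the number with column $-a_i$. The increment $y_t-y_{t-1}$ ranges over a product $I$ of integer intervals containing zero. The best payoff for an increment $v$ is $z_t(v)=\sum_i z^i_t(v_i)$. Each $z^i_t$ is concave, as a sup-convolution of linear functions on $\{0,1\}$ or $\{-1,0\}$. Our penalties depend only on the path $y$, so we may maximize over paths, with payoff
\[
J(y)=\sum_{t=1}^Tz_t(y_t-y_{t-1}).
\]
Let $D_t$ be the set of values of $y_t$ on feasible paths. Put $C_T=0$ on $D_T$ and, for $y\in D_{t-1}$,
\[
V_t(y)=\max_{y'\in D_t,\ y'-y\in I}\big(z_t(y'-y)+C_t(y')\big),\qquad C_{t-1}(y)=E[V_t(y)\mid F_{t-1}].
\]
Then $V=C_0(0)$. Let $y^*$ be an adapted path that attains these maxima, and write $\xi_t(y)=V_{t+1}(y)-C_t(y)$ for $y\in D_t$. Summing the inequalities $z_t(y_t-y_{t-1})\le V_t(y_{t-1})-C_t(y_t)$ gives, for every feasible path,
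\begin{equation}\label{doob}
J(y)\le V+\sum_{t=0}^{T-1}\xi_t(y_t),\qquad\text{with equality for }y=y^*.
\end{equation}
The martingale difference $\xi_t(y)$ depends on $y$ only through the constraint state $\sum_iy^ia_i$. A component of rank $r$ has $O(T^r)$ such states. So \eqref{doob} is the classical exact penalty with $O(T^r)$ martingales, and Theorem~\ref{main}(a) follows from the next two propositions.

\subsection{Neighbor Martingales}

In a local component there are positive integers $\rho_i$ such that $|p|\rho_i=|q|\rho_j$ for each edge with entries $p$ at $i$ and $q$ at $j$. Define them along a spanning tree and clear denominators. The other edges are consistent because closed walks have gain $\pm1$.

We cut a deviation from $y^*$ into layers of thickness $\rho$. For $j\ge1$, $\zeta\in\R$ and an integer vector $v$, put
\[
\theta_j(\zeta)=\sgn(\zeta)\min\{1,(|\zeta|-j+1)_+\},\qquad \Theta_j(v)_i=\rho_i\,\theta_j(v_i/\rho_i).
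\]
Each $\Theta_j(v)$ is an integer vector in the box $\prod_i[-\rho_i,\rho_i]$.

\begin{proposition}
In a local component, let $y$ be a feasible path. The paths $y^{(j)}_t=y^*_t+\Theta_j(y_t-y^*_t)$ are feasible, and almost surely
\begin{equation}\label{neighbor}
J(y)\le V+\sum_{t=0}^{T-1}\Big(\xi_t(y^*_t)+\sum_{j\ge1}\big(\xi_t(y^{(j)}_t)-\xi_t(y^*_t)\big)\Big).
\end{equation}
The sum over $t$ is an exact penalty with $\prod_i(2\rho_i+1)$ martingales.
\end{proposition}

\subsection{Separable Martingales}

Call a function of $y$ \emph{separable} if it is a sum of functions of the single coordinates $y^i$. In a monotone component, the Doob increments can be replaced by separable functions.

\begin{proposition}
In a monotone component, there are bounded $F_t$-measurable linear operators $G_t$, from functions on $D_t$ to separable functions, such that almost surely every feasible path satisfies
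\begin{equation}\label{separable}
J(y)\le V+\sum_{t=0}^{T-1}(G_t\xi_t)(y_t).
\end{equation}
The sum is an exact penalty with at most $1+mT$ martingales.
\end{proposition}

\section{Universal Continuation Values}\label{lower}

\subsection{Construction}

Fix a component of rank $r$. For a vector $N\in\Z^m$ of exercise counts, let the \emph{state} $s(N)$ be the part of $AN$ in the rows of the component. The states form a lattice $\Lambda$ of rank $r$. Each row of the component is a coordinate function $\ell$ on $\Lambda$, and we put
\[
|s|=\max_\ell|\ell(s)|,\qquad B_n=\{s\in\Lambda:|s|\le n\}.
\]
The \emph{steps} are the vectors $\pm a_i$ of the component, viewed in $\Lambda$. We write $\|A\|$ for the largest absolute row sum of $A$.

A \emph{formula} is a function on $\Lambda$ built by the following rules, which also define its \emph{depth} and \emph{size}.
\begin{enumerate}
\item For a row $\ell$ and $\kappa\in\Z$, the functions $\ell$, $-\ell$ and $-(\ell-\kappa)_+$ are formulas of depth $0$ and size $1$.
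\item A sum of two formulas is a formula. Its depth is the larger depth and its size is the sum of the sizes. Adding an integer constant changes neither.
\item If $f$ is a formula, $a$ is a step and $z\in\{-1,0,1\}$, then $\max\{f(s),z+f(s+a)\}$ is a formula. The depth increases by one and the size is unchanged.
\end{enumerate}
A formula of size $W$ is integer-valued and $W$-Lipschitz. Its translates are formulas with the same depth and size.

The three rules correspond to a limit, a random event, and an exercise date. To state this precisely, consider a market in which $F_t$ is trivial. Its \emph{continuation value} $C_t(N)$ is the best expected payoff on dates $t+1,\dots,T$, for the whole option, given the counts $N$ at date $t$.

\begin{proposition}\label{marketprop}
Let $\beta$ be binding and $Q=\lfloor T\beta\rfloor$. There is $\delta>0$ such that the following holds for all large $T$. If $f$ is a formula of depth $h$ and size $W$, and $t+h\le\delta T$, there is a finite market on dates $t+1,\dots,T$, with payoffs at most $2\|A\|TW$ in absolute value, such that
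\begin{equation}\label{market}
C_t(N)=f(s(N))+\alpha(s(N))\qquad\text{for all }N\in\{0,\dots,t\}^m,
\end{equation}
where $\alpha$ is affine and $W$-Lipschitz.
\end{proposition}

\subsection{Universality}

A family of formulas indexed by $n\ge2$ is \emph{cheap} if its depth is $O(n)$ and its size is $n^{O(1)}$. A function on $\Lambda$ is \emph{realizable} if it agrees on each $B_n$ with the $n$-th member of a cheap family. A \emph{form} is a rational linear combination of the rows. For a linear space $U$ of forms, let $U^\perp$ be the set of states at which all its members vanish. With $\ib{\cdot}$ the indicator function, call $U$ \emph{free} if $\ib{s\in U^\perp}$ is realizable. A nonzero form is free if its span is free.

\begin{proposition}\label{freeprop}
If the component is not local, there is a nonzero form $\lambda$ such that
\begin{equation}\label{oneform}
\ib{\lambda(s)=0}\text{ is realizable.}
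\end{equation}
If the component is universal, the space of all forms is free, that is,
\begin{equation}\label{allforms}
\ib{s=0}\text{ is realizable.}
\end{equation}
\end{proposition}

The proof first builds a formula whose only maximizers are two distant states. It thickens these states into two slabs, and then narrows the space between them to a single hyperplane. The depth stays linear throughout, which is what makes the lower bounds match the upper bounds.

\begin{theorem}\label{universal}
Let $s$ be the state of a universal component of $A$, let $\beta$ be binding, and let $Q=\lfloor T\beta\rfloor$. There is $\delta_1>0$ such that the following holds for all large $T$ and $t=\lfloor\delta_1T\rfloor$. For every $g:\Lambda\to\R$, there are a finite market with $F_t$ trivial and an affine function $\alpha$ such that
\begin{equation}\label{univ}
C_t(N)=g(s(N))+\alpha(s(N))\qquad\text{for all }N\in\{0,\dots,t\}^m.
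\end{equation}
\end{theorem}

The market for Theorem~\ref{main}(b) asks the holder to choose a state by date $t$, and then rewards one state drawn at random. All states are equally good before the draw. An exact penalty must keep them equally good after it, and this forces the penalty to have almost full rank.

\section{Some Swing Options}

Table~\ref{table} applies the results to swing options in which right $i$ is exercised $N_i$ times. Each listed quantity is subject to an upper limit.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Rights & Limited quantities & States & Martingales\\
\midrule
Two lot sizes & $N_1+2N_2$ & $T$ & $\le15$\\
Three lot sizes & $N_1+2N_2+3N_3$ & $T$ & $\Theta(T)$\\
\midrule
Buy one, sell one & $N_1+N_2,\ |N_1-N_2|$ & $T^2$ & $\le9$\\
Buy one, buy two & $N_1+N_2,\ N_1+2N_2$ & $T^2$ & $\Theta(T)$\\
Buy two, sell one & $N_1+N_2,\ |2N_1-N_2|$ & $T^2$ & $\Theta(T^2)$\\
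\midrule
Two products & $N_1,\ N_2,\ N_1+N_2$ & $T^2$ & $\le9$\\
$m\ge3$ products & $N_1,\dots,N_m,\ \sum_iN_i$ & $T^m$ & $\Theta(T^m)$\\
\bottomrule
\end{tabular}
\caption{\label{table}Order of the number of constraint states, and number of martingales needed for an exact penalty in the worst case over limits and markets.}
\end{table}

The three options in the middle have two rights, an exercise limit and a volume limit. A closed walk through the two limits has gain $-1$, $2$ and $-2$ respectively. The lot sizes alone thus move the same kind of contract through all three regimes.

\section{Conclusion}

For all-or-nothing rights with additive payoffs and global linear constraints, the matrix determines the order of the smallest family of martingales that is exact in the worst case. Local and monotone components admit small families. For a universal component, no choice of weights improves on the enumeration of constraint states by more than a constant factor.

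The lower bounds use constructed markets, with many possible outcomes at one date. A particular market can need fewer martingales: in a binomial market, one suffices by martingale representation. The proved gap is also only an inverse power of $T$, so the results do not exclude small families at a fixed relative accuracy. Timing constraints, such as refraction periods, are not part of the classification.

\section{Methods}\label{meth}

Each subsection proves the statement whose equation number appears in its title. Implicit constants never depend on $T$ or $n$. We write $\N=\{0,1,\dots\}$. For integers $i,j$ and a vector $a$, the segment $[i,j]a$ is the set of multiples $la$ with $l$ an integer between $i$ and $j$, in either order.

\subsection{Neighbor Martingales (\ref{neighbor})}

Each $\theta_j$ is odd and nondecreasing, and $\sum_j\theta_j(\zeta)=\zeta$. For either choice of sign, the numbers
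\[
\theta_j(\zeta)\pm\theta_j(\zeta'),\qquad j\ge1,
\]
therefore have a common weak sign and add up to $\zeta\pm\zeta'$. In particular each lies between $0$ and $\zeta\pm\zeta'$.

Apply this to the deviations $(y^i_t-y^{*i}_t)/\rho_i$ of one type at two consecutive dates. Let $v$ and $v^*$ be the corresponding increments of $y^i$ and $y^{*i}$. The increment of $y^{(j)}$ in this coordinate is $v^*+\epsilon_j$, where the $\epsilon_j$ have a common sign and add up to $v-v^*$. This increment is admissible, and concavity gives
\[
z^i_t(v)-z^i_t(v^*)\le\sum_j\big(z^i_t(v^*+\epsilon_j)-z^i_t(v^*)\big).
\]
Next apply it at date $T$ to the two types of a row, taking $\zeta'=0$ if the row has only one type. By the choice of $\rho$, the value of the row at $y^{(j)}_T$ lies between its values at $y^*_T$ and $y_T$. Hence $y^{(j)}$ is feasible. By the last display and \eqref{doob},
\[
J(y)-J(y^*)\le\sum_j\big(J(y^{(j)})-J(y^*)\big)\le\sum_j\sum_t\big(\xi_t(y^{(j)}_t)-\xi_t(y^*_t)\big).
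\]
The equality case of \eqref{doob} now gives \eqref{neighbor}.

Give weight one to the martingale with increments $\xi_t(y^*_t)$. For each nonzero integer vector $v$ in $\prod_i[-\rho_i,\rho_i]$, take the martingale with increments $\xi_t(y^*_t+v)-\xi_t(y^*_t)$ when $y^*_t+v\in D_t$, and zero otherwise. Its weight is the number of $j$ with $\Theta_j(y_t-y^*_t)=v$, which is bounded and $F_t$-measurable. This writes the penalty in the form \eqref{penalty}. \qed

\subsection{Separable Martingales (\ref{separable})}

\textbf{Step 1.} Change the signs of some $a_i$ and $y^i$ so that the edges of a spanning tree have positive gain. Since closed walks have positive gain, every edge then has entries of opposite signs. The feasible paths are thus closed under the coordinatewise minimum $\wedge$ and maximum $\vee$, and each $D_t$ is a finite lattice.

The functions $V_{t+1}$ and $C_t$ are supermodular on $D_t$, by backward induction. Indeed, take two points and their optimal successors. In each coordinate, the increments of the minimum and of the maximum lie between the two original increments and have the same sum. They are therefore admissible, and by concavity their total payoff is no smaller. Conditional expectation preserves supermodularity.

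\textbf{Step 2.} Let $\pi=(p_0<\dots<p_L)$ be a maximal chain in $D_t$. For each $j\ge1$, choose a coordinate $i$ with $p^i_j>p^i_{j-1}$, and put $\chi_j(y)=\ib{y^i\ge p^i_j}$. Define
\[
(G^\pi f)(y)=f(p_0)+\sum_{j=1}^L\big(f(p_j)-f(p_{j-1})\big)\chi_j(y).
\]
This function is separable and agrees with $f$ on $\pi$. For $y\in D_t$, maximality shows that $(y\wedge p_j)\vee p_{j-1}$ equals $p_j$ if $\chi_j(y)=1$, and $p_{j-1}$ otherwise. If $f$ is supermodular, then
\[
f(y\wedge p_j)-f(y\wedge p_{j-1})\le\big(f(p_j)-f(p_{j-1})\big)\chi_j(y).
\]
Summing over $j$ gives $f\le G^\pi f$ on $D_t$.

\textbf{Step 3.} Suppose that $f\le\varphi$ on $D_t$, with $\varphi$ separable. We claim that some convex combination $G$ of the $G^\pi$ satisfies $Gf\le\varphi$ on $D_t$. By the minimax theorem for finite games, it suffices to find, for each probability $\mu$ on $D_t$, a chain with $\mu(G^\pi f-\varphi)\le0$.

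Among the probabilities on $D_t$ with the same one-dimensional marginals as $\mu$, let $\mu'$ maximize the mean of $(\sum_iy^i)^2$. Moving mass from two incomparable points to their minimum and maximum would preserve the marginals and increase this mean. So $\mu'$ is supported on a maximal chain $\pi$, and
\[
\mu(G^\pi f-\varphi)=\mu'(G^\pi f-\varphi)=\mu'(f-\varphi)\le0.
\]
The valid convex weights form a nonempty polytope. Its point of least Euclidean norm is a Borel function of $(f,\varphi)$, and we always choose it.

\textbf{Step 4.} Let $G_0$ be the operator of the only chain in $D_0=\{0\}$. Given $G_{t-1}$, define on $D_t$
\[
\varphi_t(y')=\min_y\big((G_{t-1}V_t)(y)-z_t(y'-y)\big).
\]
The minimum is over the $y$ that are sums of $t-1$ elements of $I$ and satisfy $y'-y\in I$. These conditions act coordinate by coordinate, so $\varphi_t$ is separable. Every such $y$ belongs to $D_{t-1}$, so Step 2 and the definition of $V_t$ give $\varphi_t\ge C_t$. Step 3 provides an $F_t$-measurable $G_t$ with $G_tC_t\le\varphi_t$. On any feasible path,
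\[
z_t(y_t-y_{t-1})\le(G_{t-1}V_t)(y_{t-1})-(G_tC_t)(y_t).
\]
Summing over $t$ proves \eqref{separable}. Each $G_t\xi_t$ is a combination of the constant one and of indicators $\ib{y^i\ge\kappa}$ from a fixed list of at most $mT$. The coefficients are bounded $F_t$-measurable combinations of the values of $\xi_t$, so they are martingale differences. \qed

\subsection{Markets from Formulas (\ref{market})}

We use induction on the formula, for all admissible $t$ at once.

\textbf{Rule 1.} Consider $-(\ell-\kappa)_+$ with $|\kappa|\le\|A\|\delta T$. Let $A_\ell$ be the row of $\ell$, let $Q_\ell$ be its limit, and let $y\in(0,1)^m$ be a point at which only this constraint is tight. The entries of $A_\ell$ have greatest common divisor one, so there is $q\in\Z^m$ with
\[
A_\ell\, q=Q_\ell-\kappa,\qquad \|q-Ty\|_\infty=O(\delta T+1).
\]
Choose a right $i$ with $p=|A_{\ell i}|>0$. Let right $i$ pay $1$ on the first $q_i$ remaining dates and $-1$ afterwards. Let each other right $j$ pay $T+1$ on the first $q_j$ remaining dates and $-(T+1)$ afterwards. The best payoff with $q'$ further exercises is a constant minus
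\[
|q'_i-q_i|+(T+1)\sum_{j\ne i}|q'_j-q_j|.
\]
From the counts $N$, the smallest change of $q_i$ alone that meets constraint $\ell$ has absolute value $\lceil(A_\ell N-\kappa)_+/p\rceil=O(\delta T+1)$. If $\delta$ is small and $T$ is large, the resulting $q'$ lies in $\{0,\dots,T-t\}^m$, as does $q$. Moreover $(N+q')/T$ is so close to $y$ that all other constraints hold. This choice is optimal, because a change in another coordinate costs more than $T$.

The continuation value is thus a constant minus $\lceil(\ell-\kappa)_+/p\rceil$. For integers $u$,
\[
\sum_{j=0}^{p-1}\lceil(u-j)_+/p\rceil=u_+.
\]
Choose uniformly among the markets constructed for $\kappa,\dots,\kappa+p-1$, reveal the choice at date $t+1$, and multiply the payoffs by $p$. This gives \eqref{market}.

The construction also shows that every $N\in\{0,\dots,t\}^m$ has a feasible continuation. The other formulas of Rule 1 are affine on the states concerned, so zero payoffs work for them.

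\textbf{Rule 2.} Let $f=f_1+f_2$, with sizes $W_1+W_2=W$. At date $t+1$, select the market of $f_j$ with probability $W_j/W$ and multiply its payoffs by $W/W_j$. The continuation values add, and the payoff bound is preserved. Constants are absorbed in $\alpha$.

\textbf{Rule 3.} We may assume that $a$ is the column of a right $i$. Indeed, with $\tilde f(s)=f(s-a)$,
\[
\max\{f(s),z+f(s-a)\}=z+\max\{\tilde f(s),-z+\tilde f(s+a)\}.
\]
Take the market whose continuation value at date $t+1$ is $f+\alpha$. On date $t+1$, let right $i$ pay $z-\alpha(a)+\alpha(0)$, and let the other rights pay $-2\|A\|W$. Since $f+\alpha$ is $2W$-Lipschitz, exercising these other rights does not help. The continuation value at date $t$ is $\alpha(s)+\max\{f(s),z+f(s+a)\}$. \qed

\subsection{A Free Form (\ref{oneform})}

We describe a set of states as the zero set of a nonpositive formula, and give the set the depth and size of that formula. The following facts are used throughout.
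\begin{itemize}
\item Half-spaces $\{\ell\le\kappa\}$ and $\{\ell\ge\kappa\}$ of a row, slabs of a row, and single points have depth zero and bounded size.
\item An intersection is described by the sum of the formulas. Its depth is the largest depth and its size is the total size.
\item By Rule 3, adding a segment $[i,j]a$ of a step to a set increases the depth by $|j-i|$ and leaves the size unchanged.
\item Suppose that one of the functions $\pm\ib{s\in U^\perp}$ is realizable. An integer function on $B_n$ that is constant on the cosets of $U^\perp$ is a constant plus a sum of translates of that function by vectors of $B_n$. If its values are bounded by $n^{O(1)}$, it therefore agrees on $B_n$ with a cheap formula. In particular $U$ and all its subspaces are free.
\end{itemize}

\begin{lemma}\label{pairs}
Suppose that the component is not local. There are linearly independent steps $v_1,\dots,v_r$, with coordinate forms $\lambda_1,\dots,\lambda_r$, such that for each $n$ there is a cheap set $\{0,w\}$ with $\lambda_1(w)\ge n$ and $|w|=O(n)$.
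\end{lemma}

\begin{proof}
We change a pair $\{0,w\}$ by \emph{moves}. A move adds a segment and then intersects with a set of bounded size and depth $O(|w|+1)$, so as to leave a new pair.

First suppose that some row $\ell$ has at least three types in its support. Choose steps $a,b,c$ of distinct types on which $\ell$ is positive. In this case each move will add a segment $\{0,v\}$, where $v$ is a step, and remove $v$ and $w$ from $\{0,v,w,w+v\}$. After $j$ moves, the depth, the size and $|w|$ are $O(j)$. It remains to make $\lambda_1(w)$ grow linearly in $j$.

The \emph{basic move} replaces $w$ by $w+v$ when $\ell(w)\ell(v)<0$. It uses the slab in which $\ell$ is strictly between $\ell(w)$ and $\ell(v)$.

\emph{Case 1: after relabeling, $a$ and $c$ are independent and $b\notin\Gamma:=\Z a+\Z c$.} Start from $w=b$, and keep $w=b+xa-yc$ with $x,y\ge0$. If $\ell(w)>0$, subtract $c$ by the basic move. If $\ell(w)\le0$, put $w'=w+a-b$ and
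\[
P=\big([0,x+1]a-[0,y]c\big)\cap\{\ell(w-b)<\ell<\ell(a)\}\subset\Gamma.
\]
Since $\ell(w-b)<0$, the set $P$ contains $0$ and $w'$, and it contains neither $a$ nor $w-b$. As $\Gamma$ and $b+\Gamma$ are disjoint, $P+\{0,b\}$ contains $0$ and $w+a$, and neither $a$ nor $w$. So we can add $a$ to $w$. Along this walk $\ell(w)$ stays bounded, and hence $x$ grows linearly. Take $v_1=a$ and $v_2=c$, and complete the basis with other steps.

\emph{Case 2: $a$ and $c$ are independent and $b=a+c$.} A basic move from $a$ gives $w=a-c$. Keep $w=xa-yc$ with $x,y\ge1$. Subtract $c$ if $\ell(w)>0$, and add $a$ if $\ell(w)<0$, by basic moves. If $\ell(w)=0$, the set $[0,x+1]a-[0,y-1]c$ contains $0$ and $w+b$, and neither $w$ nor $b$. So we can add $b$. Then $\ell(w+b)>0$, and subtracting $c$ gives $w+a$. We conclude as in Case 1.

These cases cover all triples that are not on one line. Indeed, suppose that Case 1 fails for every labeling. If exactly two of the steps were parallel, each would be an integer multiple of the other, and they would have the same type. So the steps are pairwise independent, and each is an integer combination of the other two. Their primitive linear relation then has coefficients $\pm1$. Since $\ell$ is positive on all three, one is the sum of the other two.

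\emph{Case 3: $a,b,c$ are parallel.} Identify the points of their line with their values under $\ell$, so that $0<a<b<c$ are integers. Let $g=\gcd(a,c)$, and let $\mathcal C$ be the set of nonzero residues modulo $c$ that meet $b+g\Z$.

Each residue in $\mathcal C$ has a representative $w'$ for which $\{0,w'\}$ has a formula. To see this, use basic moves to subtract $a$ when $w>0$ and add $c$ when $w<0$. If $g\nmid b$, start from $b$. The walk never reaches zero, and visits every residue $b-ja$. If $g\mid b$, start from $c$. The walk cannot reach zero before it has subtracted $a$ at least $c/g$ times, so again it visits all of $\mathcal C$. Fix these finitely many pairs.

Now start from $w=b$, and keep the residue of $w$ in $\mathcal C$. There is $v\in\{a,b\}$ such that the residue of $w+v$ is in $\mathcal C$. If $g\nmid b$, take $v=a$. If $g\mid b$, the residues of $w+a$ and $w+b$ are distinct multiples of $g$, so one is nonzero. Let $w'$ be the fixed representative of $w+v$. For a suitable $L=O(w)$, the set $\{0,w'\}+[-L,L]c$ contains $0$ and $w+v$. It contains neither $w$ nor $v$, because both are nonzero modulo $c$. So we can add $v$, and $w$ grows linearly. Take $v_1=a$.

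Finally suppose that the component is narrow. Some closed walk has gain $g$ with $|g|>1$. The columns $a_i$ are then independent: in a linear relation, the coefficient at the base of the walk equals $g$ times itself, and its vanishing spreads along the edges.

Consider an edge $\ell$ with entries $p$ at $i$ and $q$ at $j$, and a pair $\{0,xa_i\}$ with $x\ne0$. Let $y$ be $-px/q$ rounded away from zero. Add $[0,y]a_j$, and intersect with the closed slab in which $\ell$ lies between $0$ and $px+qy$. Its width is less than $|q|$, so this leaves $\{0,xa_i+ya_j\}$. Add $[-x,0]a_i$ and intersect with $[0,y]a_j$. This leaves $\{0,ya_j\}$.

Start from $x=1$ at the base of the closed walk. Each round multiplies $|x|$ by a factor between $|g|$ and a constant, and adds $O(|x|)$ to the depth. Stop when $|x|\ge n$. The depth is a geometric sum, so it is $O(n)$. Let $v_1$ be the column at the base of the walk. If $x<0$, translate $\{0,w\}$ to $\{0,-w\}$.
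\end{proof}

\begin{lemma}\label{slit}
Let $\lambda$ be a nonzero form and let $\tau>0$. Suppose that for each $n$ there is a cheap set that does not contain $0$ and contains every $s\in B_n$ with $|\lambda(s)|\ge\tau$. Then $\lambda$ is free.
\end{lemma}

\begin{proof}
Rescale so that $\lambda(\Lambda)=\Z$, and enlarge $\tau$ to an integer. Let $S$ be the given set at scale $4\tau n$. The sets $H_j=\lambda(B_{2jn}\setminus S)$, for $0\le j\le2\tau$, increase with $j$, contain $0$, and lie in $(-\tau,\tau)$. So $H_j=H_{j+1}=:H$ for some $j<2\tau$.

For $v\in B_n$ with $\lambda(v)\in H$, choose $v'\in B_{2jn}\setminus S$ with $\lambda(v')=\lambda(v)$. The translate $S+v-v'$ does not contain $v$. It contains every $s\in B_n$ with $\lambda(s)\notin H$, because $s-v+v'\in B_{2(j+1)n}$. The intersection of these translates is cheap, and agrees with $\{\lambda\notin H\}$ on $B_n$.

Fix $e\in\Lambda$ with $\lambda(e)=1$, and a step $a$ with $p=\lambda(a)>0$. Choose $L\in[2\tau,2\tau+p)$ such that $\max H-\min H+L=lp$ for an integer $l$. Intersect the translates of our set by $0,e,\dots,Le$. The excluded values of $\lambda$ now form an interval of $lp+1$ integers. Add $[0,l]a$, after which only the largest of these values is excluded. Translate this value to zero.

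These operations use bounded vectors. They give a cheap nonpositive formula $f$ whose zero set agrees with $\{\lambda\ne0\}$ on $B_{n-O(1)}$. Since $f$ is integer-valued,
\[
\max\{f(s),f(s+a)-1\}=-\ib{\lambda(s)=0}\qquad\text{on }B_{n-O(1)}.\qedhere
\]
\end{proof}

To prove \eqref{oneform}, take the basis of Lemma~\ref{pairs}. It generates a sublattice of finite index $k$ in $\Lambda$, and $P_0=\sum_i[0,k]a_i$ meets each coset. Let the integer $c_0$ bound every $|\lambda_j|$ on $P_0$. Put
\[
P=P_0+[-L,0]v_1+\sum_{j\ge2}[-R,R]v_j.
\]
On $P$ we have $-L-c_0\le\lambda_1\le c_0$. Conversely, $P$ contains every state with $-L+c_0\le\lambda_1\le-c_0$ and $|\lambda_j|\le R-c_0$ for $j\ge2$.

Take the pair $\{0,w\}$ of Lemma~\ref{pairs} at a scale that is a large constant multiple of $n$. Let $L=\lfloor\lambda_1(w)\rfloor-2c_0-2$, and let $R$ be a still larger multiple of $n$. The set $\{0,w\}+P$ is cheap, because $P$ is a sum of segments of total length $O(n)$. It contains every $s\in B_n$ with $|\lambda_1(s)|\ge3c_0+3$. It does not contain $(c_0+1)v_1$, because $\lambda_1\ge c_0+2$ on $w+P$. After a fixed translation, Lemma~\ref{slit} shows that $\lambda_1$ is free. \qed

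\subsection{All Forms Are Free (\ref{allforms})}

The support of a space $U$ of forms is the set of types $i$ with $a_i\notin U^\perp$.

\textbf{Step 1.} \emph{If two free spaces $U$ and $U'$ have overlapping supports, then $U+U'$ is free.} Let $a$ be a step outside both $U^\perp$ and $U'^\perp$, and put
\[
f(s)=\ib{s\in U^\perp+a+\N a}+\ib{s\in U'^\perp+a+\N a}.
\]
Both $f$ and $-f$ are realizable, and $f(s+a)-f(s)=\ib{s\in U^\perp}+\ib{s\in U'^\perp}$. Therefore
\[
\max\{f(s),f(s+a)-1\}-f(s)=\ib{s\in U^\perp\cap U'^\perp}
\]
is realizable.

\textbf{Step 2.} \emph{Let $u$ be a free form, $\ell\ne u$ a row, and $a$ a step with $u(a)=\ell(a)\ne0$. Then $\ell-u$ is free.} We may assume that $p=\ell(a)>0$.

The set $B_n\cap\{u\ne0\}$ is cheap. Indeed, let a cheap formula of size $W$ agree with $-\ib{u=0}$ on $B_n$. Outside $B_n$ it is at most $W|s|\le W(n+1)(|s|-n)$. Subtracting $(W(n+1)+1)\sum_{\ell'}(|\ell'|-n)_+$, where $\ell'$ runs over the rows, makes it negative there.

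With $n'=n+n|a|$, consider the cheap set
\[
S=\big(B_{n'}\cap\{u\ne0\}\cap\{0\le\ell<p\}\big)+[-n,n]a.
\]
For $s\in B_n$, put $s'=s-\lfloor\ell(s)/p\rfloor a$. Then $s\in S$ if and only if $u(s')\ne0$. Moreover $u(s')=\ell(s')-(\ell-u)(s)$ and $0\le\ell(s')<p$. So $S$ does not contain $0$, and it contains every $s\in B_n$ with $|(\ell-u)(s)|\ge p$. Lemma~\ref{slit} applies.

\textbf{Step 3.} Call a maximal nonzero free space a \emph{block}. There is a block by \eqref{oneform}, and distinct blocks have disjoint supports by Step 1.

Let $U$ be a block, and let $\ell\notin U$ be a row that is nonzero on a step $a\notin U^\perp$. Take any $u\in U$ with $u(a)=\ell(a)$. By Step 2, $\ell-u$ lies in another block $U'$. Thus $u$ agrees with $\ell$ on the support of $U$, and this determines $u$. It follows that $U$ has dimension one. The same argument applies to $U'$.

So a row whose support meets that of a block either lies in that block, or is a sum of forms from two blocks of dimension one. By connectedness, the supports of the blocks cover all types. If there is only one block, it contains all rows and \eqref{allforms} holds.

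Suppose that there are several blocks. We show that the component is then local or monotone, a contradiction. By connectedness, each block is linked to another by a row, so each has dimension one. Choose generators $u_j$ with $u_j(\Lambda)=\Z$. They span the rows, and each step changes exactly one of them. Hence $(u_1,\dots,u_r)$ identifies $\Lambda$ with $\Z^r$, and each step is a multiple of a unit vector $e_j$. Every integer function of one coordinate with polynomial growth is realizable.

\textbf{Step 4.} We can substitute certain maps for a coordinate. Let $\mu e_j$ be a step, let $\phi:\Z\to\Z$ have linear growth, and let $L=O(n)$. Suppose that, for each value $x$ of $u_j$ on $B_n$, the function $\phi$ has a unique maximizer $\psi(x)$ among $x,x+\mu,\dots,x+L\mu$. If $f$ is realizable and the integer $K=n^{O(1)}$ is large enough, then on $B_n$
\[
\max_{0\le l\le L}\big(f(s+l\mu e_j)+K\phi(u_j+l\mu)\big)-K\phi(\psi(u_j))
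\]
equals $f$ with $u_j$ replaced by $\psi(u_j)$. This expression agrees on $B_n$ with a cheap formula. Thus, for a step $\mu e_j$ with $\mu>0$, the following substitutions preserve realizability.
\begin{enumerate}
\item[(i)] Let $\psi(x)$ be the largest integer at most $\min\{x,0\}$ that is congruent to $x$ modulo $\mu$. Use the step $-\mu e_j$, with $\phi(x)=x$ for $x\le0$ and $\phi(x)=-\mu$ for $x>0$.
\item[(ii)] Let $\psi(x)=x+\mu\ib{x=0}$. Use $L=1$ and $\phi(x)=-x+2\mu\ib{x\in\mu+\mu\N}$.
\end{enumerate}

Consider a row $\ell=pu_1+qu_2$ linking two blocks, and orient the coordinates so that the integers $p,q$ are positive. Let $\mu e_1$ and $\nu e_2$ be steps, with $\mu,\nu>0$. Apply (i) to both coordinates of $-(\ell+1)_+$. Both substituted coordinates are nonpositive, so the result is $-1$ when both are zero, and $0$ otherwise. Hence
\begin{equation}\label{quadrant}
-\ib{u_1\in\mu\N}\,\ib{u_2\in\nu\N}\quad\text{is realizable.}
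\end{equation}

\textbf{Step 5.} \emph{Each block has only one type in its support.} Suppose that the first block in \eqref{quadrant} has steps $\mu e_1$ and $\mu'e_1$ with $0<\mu'<\mu$. Write $g=\ib{u_1\in\mu\Z}$ and $g'=\ib{u_2\in\nu\N}$. A translate of \eqref{quadrant} by a vector of length $O(n)$ agrees with $-gg'$ on $B_n$, so $-gg'$ is realizable. Adding its other $\mu-1$ translates along $e_1$ to $g'$ shows that $gg'$ is realizable too.

Substitution (ii) with $\mu'$ turns $g$ into $g-\ib{u_1=0}$. Taking differences, both functions $\pm\ib{u_1=0}g'$ are realizable. Since $g'(u_2)-g'(u_2-\nu)=\ib{u_2=0}$, so is $\ib{u_1=u_2=0}$. This contradicts the maximality of the blocks.

The component is therefore narrow, and we may take $a_j=e_j$ for all $j$.

\textbf{Step 6.} \emph{All closed walks have positive gain.} Write $H_j^+=\ib{u_j\ge0}$ and $H_j^-=1-H_j^+$. Say that a pair of distinct types $i,j$ \emph{has sign} $\sigma$ if $\sigma H_i^+H_j^+$ is realizable. Up to functions of one coordinate, $H_i^\sigma H_j^{\sigma'}$ equals $\sigma\sigma'H_i^+H_j^+$.

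By \eqref{quadrant} and a translation, the ends of an edge with entries $p,q$ have sign $-\sgn(pq)$, which is the sign of its gain. Signs also multiply. Let $i,j,l$ be distinct, let $i,j$ have sign $\sigma$, and let $j,l$ have sign $\sigma'$. Then $H_j^+(H_i^\sigma+H_l^{\sigma'}-1)$ is realizable. On $B_n$, its maximum over the shifts in $[-L,L]e_j$ is $H_i^\sigma H_l^{\sigma'}$, for a suitable $L=O(n)$. So $i,l$ have sign $\sigma\sigma'$. By following simple paths, every pair has a sign.

No pair has both signs, since the mixed second difference of $H_i^+H_j^+$ would then realize $\ib{u_i=u_j=0}$. Let $\sigma_{ij}$ be the unique sign, and put $\sigma_{ii}=1$. Then $\sigma_{il}=\sigma_{ij}\sigma_{jl}$ for all $i,j,l$, so the product of the signs along a closed walk is positive.

By Steps 5 and 6 the component is local or monotone. This is the contradiction announced in Step 3. \qed

\subsection{Universality and Duality Gap (\ref{univ}, \ref{gap})}

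Let $U$ be a nonzero free space. The states reachable at date $t$ lie in $B_{\|A\|t}$. On this set, the indicator of each coset of $U^\perp$ agrees with a formula of depth at most $c_3t$ and size $t^{O(1)}$, for a constant $c_3$. Put $\delta_1=\delta/(1+c_3)$ and $t=\lfloor\delta_1T\rfloor$.

Number the cosets reachable at date $t$ as $1,\dots,K$. Some $\dim U$ columns are independent modulo $U^\perp$, so
\[
(t+1)^{\dim U}\le K\le(t+1)^m.
\]
For each $\omega\le K$, Proposition~\ref{marketprop} gives a market with payoffs bounded by $T^{O(1)}$ and continuation value
\begin{equation}\label{cosets}
\ib{s(N)\text{ is in coset }\omega}+\alpha_\omega(s(N)),
\end{equation}
where $\alpha_\omega$ is affine with Lipschitz constant $T^{O(1)}$.

For Theorem~\ref{universal}, take $U$ to be the space of all forms, so that the cosets are single states. Add a constant to make $g$ nonnegative on the reachable states. At date $t+1$, choose $\omega$ uniformly, and multiply the payoffs of market $\omega$ by $K$ times the value of $g$ at state $\omega$. This proves \eqref{univ}.

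For Theorem~\ref{main}(b), take a component of exponent $\gamma$. By Proposition~\ref{freeprop} it has a free space $U$ of dimension $\gamma$. Reveal nothing up to date $t$. At date $t+1$, choose $\omega$ uniformly, reveal it, and run market $\omega$. Let $\bar\alpha$ be the average of the $\alpha_\omega$. On dates $1,\dots,t$, use the constant payoff vector $z$ defined by
\[
z\cdot N=\bar\alpha(0)-\bar\alpha(s(N)).
\]
By \eqref{cosets}, every choice on the first $t$ dates, continued optimally, has expected payoff $\bar\alpha(0)+1/K$. This is therefore the price $V$.

For each $u\le K$, fix decisions on the first $t$ dates that lead to a state $s_u$ in coset $u$. Continue them optimally to an adapted schedule $X^u$. Given a penalty $\Pi$ with $d$ martingales, put
\[
Y(u,\omega)=E\bigg[\sum_{l=1}^TZ_l\cdot X^u_l-\Pi(X^u)\ \bigg|\ \omega\bigg].
\]
The terms of \eqref{penalty} with index below $t$ vanish, because $F_t$ is trivial. Those with index above $t$ have conditional mean zero, because $\omega$ is $F_{t+1}$-measurable. The weights at date $t$ are numbers $w^j(u)$. Hence
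\begin{equation}\label{matrix}
Y(u,\omega)=\ib{u=\omega}+\alpha_\omega(s_u)-\bar\alpha(s_u)+\bar\alpha(0)-\sum_{j=1}^dw^j(u)\,E[M^j_{t+1}-M^j_t\mid\omega],
\end{equation}
and each row of $Y$ has average $V$.

Let $Y^*(\omega)=\max_uY(u,\omega)$ and $\varepsilon=K^{-1}\sum_\omega Y^*(\omega)-V$. Then $\bar V(\Pi)\ge V+\varepsilon$. The matrix $R(u,\omega)=Y^*(\omega)-Y(u,\omega)$ is nonnegative, and each of its rows sums to $K\varepsilon$. By \eqref{matrix}, each column of $\mathrm{Id}+R$ is an affine function of $s_u$ plus a combination of $w^1,\dots,w^d$. So this matrix has rank at most $d+r+1$.

If $d+r+1<K$, then $-1$ is an eigenvalue of $R$. No eigenvalue of a nonnegative matrix exceeds its largest row sum in modulus, so $K\varepsilon\ge1$. Since $K\ge(\delta_1T)^\gamma$, this applies to every $d\le c_1T^\gamma$, with $c_1=\delta_1^\gamma/2$ and $T$ large. Both $K$ and the payoffs are bounded by a power of $T$. Scaling the payoffs into $[-1,1]$ gives \eqref{gap}.

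Finally, suppose that the entries of $A$ are nonnegative. Omitting an exercise then preserves feasibility. The average $\bar\alpha(s(N))+1/K$ of \eqref{cosets} is thus nonincreasing in $N$, so $z\ge0$. For the same reason, replacing the later payoffs by their positive parts leaves \eqref{cosets} unchanged. The argument above then applies with payoffs in $[0,1]$. \qed

\section*{References}
\begingroup
\small
\setlength{\parskip}{3pt}

Bardou, O., Bouthemy, S. and Pag\`es, G. (2010). When are swing options bang-bang? \emph{International Journal of Theoretical and Applied Finance} \textbf{13}, 867--899.

Bender, C. and Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. \emph{Mathematical Finance} \textbf{27}, 902--925.

Bender, C., Schoenmakers, J. and Zhang, J. (2015). Dual representations for general multiple stopping problems. \emph{Mathematical Finance} \textbf{25}, 339--370.

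Brown, D. B. and Smith, J. E. (2014). Information relaxations, duality, and convex stochastic dynamic programs. \emph{Operations Research} \textbf{62}, 1394--1415.

Brown, D. B., Smith, J. E. and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research} \textbf{58}, 785--801.

Cohen, D. A., Cooper, M. C., Jeavons, P. G. and Krokhin, A. A. (2006). The complexity of soft constraint satisfaction. \emph{Artificial Intelligence} \textbf{170}, 983--1016.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 69--87.

Essis-Breton, N. and Gaillardetz, P. (2020). Fast lower and upper estimates for the price of constrained multiple exercise American options by single pass lookahead search and nearest-neighbor martingale. arXiv:2002.11258.

Graver, J. E. (1975). On the foundations of linear and integer linear programming I. \emph{Mathematical Programming} \textbf{9}, 207--226.

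Haugh, M. B. and Kogan, L. (2004). Pricing American options: a duality approach. \emph{Operations Research} \textbf{52}, 258--270.

Hochbaum, D. S. and Naor, J. (1994). Simple and fast algorithms for linear and integer programs with two variables per inequality. \emph{SIAM Journal on Computing} \textbf{23}, 1179--1192.

Kouteck\'y, M., Lassota, A. and Ligthart, K. (2026). 4-block integer programming is in FPT. arXiv:2609.26746.

Ligthart, K. (2026). Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.

Meinshausen, N. and Hambly, B. M. (2004). Monte Carlo methods for the valuation of multiple-exercise options. \emph{Mathematical Finance} \textbf{14}, 557--583.

Morton, A. (2006). Structural properties of network revenue management models: an economic perspective. \emph{Naval Research Logistics} \textbf{53}, 748--760.

Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.

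Qu, J., Yan, Y. and Kuo, Y.-H. (2026). Lattice-cut decomposition for multistage stochastic integer programs. arXiv:2611.40531.

Rockafellar, R. T. and Wets, R. J.-B. (1976). Nonanticipativity and $L^1$-martingales in stochastic optimization problems. \emph{Mathematical Programming Study} \textbf{6}, 170--187.

Rogers, L. C. G. (2002). Monte Carlo valuation of American options. \emph{Mathematical Finance} \textbf{12}, 271--286.

Rogers, L. C. G. (2007). Pathwise stochastic optimal control. \emph{SIAM Journal on Control and Optimization} \textbf{46}, 1116--1132.

Schoenmakers, J. (2012). A pure martingale dual for multiple stopping. \emph{Finance and Stochastics} \textbf{16}, 319--334.

Tamura, A. and Tsurumi, K. (2021). Directed discrete midpoint convexity. \emph{Japan Journal of Industrial and Applied Mathematics} \textbf{38}, 1--37.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} \textbf{26}, 305--321.

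Ye, J. and Wong, H. Y. (2026). Duality and DeepMartingale for high-dimensional optimal switching: computable upper bounds and approximation-expressivity guarantees. arXiv:2604.08080.

\endgroup
\end{document}
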